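# The Price of Being Minimax at Every Rank in Multi-Target Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-target conformal prediction produces $K$ intervals that cover their targets jointly with probability $1-\alpha$. Wen, Ahmad, and Schniter (2025) choose them to minimize the largest single-target coverage, but a few hard targets can then inflate every interval. We ask how well one set of intervals can minimize the $j$th largest coverage for all $j$ at once. We give matching upper and lower bounds for continuous scores and fixed $\alpha\le 1/4$.

For Gaussian errors with arbitrary correlation, the optimal worst-case excess width is $\sqrt{\log\log K}+O(1)$ standard deviations, whereas the minimax intervals can lose $(1+o(1))\sqrt{2\log K}$. Under arbitrary dependence, we compare with competitors that have error rate $\alpha/A$. For each fixed non-integer $A>1$, the best guaranteed fraction of their miscoverage is of order $K^{-1/\lceil A\rceil}$, and a fixed fraction below one requires $A=\Theta(\log K)$.

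We also give a fast conformal procedure with finite-sample joint coverage. With $K\,\mathrm{polylog}\,K$ i.i.d. calibration samples and ranks compared up to a factor $1+\epsilon$, it attains the Gaussian rate and the $\log K$ rate with high probability.

## 1 Introduction

A reconstructed image is often used for many purposes. It may be screened for several pathologies, judged by several quality metrics, and reassessed after each round of measurements. Each use defines a target that depends on the unknown true image, and one would like intervals that contain all $K$ targets with probability $1-\alpha$. Many sets of intervals have this property, so one must decide how the targets share the error rate.

Wen et al. (2025) minimize the largest single-target coverage subject to joint coverage. They give a split conformal method that converges to this minimax solution. One of their aims is to keep every interval from being larger than necessary. Their criterion, however, sees only the most conservative interval. If $\sqrt K$ targets have independent errors and all the others share a single error, it treats every target as one of the hard ones.

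We therefore consider the whole sorted list of coverages. Each rank $j$ has its own minimax problem, which is to minimize the $j$th largest coverage, and $j=1$ is the problem of Wen et al. Different ranks generally have different solutions. We determine how close a single solution can come to all $K$ optimal values. For continuous scores and fixed $\alpha\le1/4$, our contributions are the following.

1. For Gaussian errors, we show that the optimal worst-case excess width over all ranks is $\sqrt{\log\log K}+O(1)$. For one-sided intervals we also identify the additive constant. The minimax solution can lose $(1+o(1))\sqrt{2\log K}$, which is as much as the Bonferroni correction.
2. For arbitrary dependence, we find the optimal trade-off between the loss in single-target miscoverage and the competitors' error rate $\alpha/A$. It is a staircase in $A$, and we determine its order at every non-integer $A>1$.
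3. We give a conformal procedure that needs no tuning set and has finite-sample joint coverage under exchangeability. With $K\,\mathrm{polylog}\,K$ i.i.d. samples and a factor $1+\epsilon$ of slack in the ranks, it attains the Gaussian rate. It also attains the optimal order $A=O(\log K)$ for a constant-factor loss.
4. Under the same sampling conditions and two-sided Gaussian scores, its standardized widths are within a factor independent of $K$ of optimal, for all symmetric norms at once.

The lower bounds hold even when the score distribution is known and any fixed slack in the ranks is allowed.

## 2 Background

### 2.1 Multi-target conformal prediction

Let $S=(S_1,\dots,S_K)$ be the nonconformity scores of a random sample, where $S_k=s_k(\hat Z_k,Z_k)$ compares a prediction with its target. A threshold $\zeta_k$ gives the interval $\{z:s_k(\hat Z_k,z)\le\zeta_k\}$. Throughout, $K\ge2$, $0<\alpha\le1/4$, and each $S_k$ has a continuous CDF $F_k$.

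Define the uniform variables $V_k=1-F_k(S_k)$ and the single-target miscoverages $b_k=1-F_k(\zeta_k)$. Up to a null event, target $k$ is missed exactly when $V_k<b_k$. We call $b\in[0,1]^K$ a *box*. Its joint miscoverage is
$$
M(b)=\Pr\Big\{\bigcup_k\{V_k<b_k\}\Big\},
$$
and we call it *valid* if $M(b)\le\alpha$. The *minimax box* of Wen et al. is the largest valid box with equal entries. It maximizes $\min_kb_k$ among valid boxes.

Equalizing coverages goes back to Beran (1988), and it is also the aim of Sampson and Chan (2024) and Timans et al. (2025). Sun and Yu (2024) instead minimize the sum of the coverages. Fan and Sesia (2025) and Rousseau and Messoudi (2026) put the scores on a common scale without a second data split. To our knowledge, no earlier work compares one box with the optimum at every rank.

### 2.2 Simultaneous approximation and peeling

Comparing a sorted allocation with the optimum in every position is an idea from fair resource allocation (Kumar and Kleinberg, 2006; Goel and Meyerson, 2006). Logarithmic losses from combining one solution per scale are familiar there. Dividing an error rate among scales is also standard in multiscale testing (Rufibach and Walther, 2010). Our existence proof uses both ideas, with scales defined by the width that a target receives.

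Our procedure removes calibration samples one at a time, as in the tolerance regions of Wald (1943), Tukey (1947), and Fraser (1951). Li et al. (2026) give a general conformal theory of such sequential exclusion and learn the allocation for one specified utility. Our coverage lemma is an instance of this known principle. What is new is the removal schedule, its guarantee at all ranks, and the matching lower bounds.

## 3 Minimax prediction at every rank

We first define the benchmark and study it for a known distribution. We then give the finite-sample procedure and bound its distance from the benchmark.

### 3.1 Random variable perspective

Sort a box as $b_{(1)}\le\dots\le b_{(K)}$, so that rank one is its most conservative interval. The optimum for rank $j$ at error rate $\gamma$ is
$$
b^\star_j(\gamma)=\max\{b_{(j)}:M(b)\le\gamma\}.
$$
The maximum exists because $M$ is continuous. The union bound gives $\gamma/K\le b_1^\star(\gamma)\le\dots\le b^\star_K(\gamma)=\gamma$.

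**Definition 1.** For $c\in(0,1]$ and $A,\kappa\ge1$, a box is *$(c,A,\kappa)$-minimax* if
$$
b_{(j)}\ge c\,b^\star_{\lceil j/\kappa\rceil}(\alpha/A)\qquad\text{for all }j=1,\dots,K.
$$

Here $c$ is the loss in miscoverage, $A$ reduces the competitors' error rate, and $\kappa$ is the slack in the ranks. The competitor may change with $j$. For $j=1$ the benchmark is the original minimax value at error rate $\alpha/A$, whatever $\kappa$ is.

For Gaussian errors we compare widths directly and take $A=1$. Let $Q$ be the standard normal upper tail function.

**Definition 2.** The scores are *Gaussian* if $S_k=h_k(\rho(X_k))$, where $X$ is centered Gaussian with unit variances and each $h_k$ is continuous and strictly increasing. For one-sided scores, $\rho(x)=x$ and $\nu=1$. For two-sided scores, $\rho(x)=|x|$ and $\nu=2$. Define the *standardized widths* by
$$
b_k=\nu Q(w_k),\qquad b_{(j)}=\nu Q(w_{(j)}),\qquad b_j^\star(\alpha)=\nu Q(w_j^\star).
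$$
The *regret* of a box is
$$
\Delta_\kappa(b)=\max_j\big(w_{(j)}-w^\star_{\lceil j/\kappa\rceil}\big).
$$

Thus target $k$ is covered when $\rho(X_k)\le w_k$. With $t_0=Q^{-1}(\alpha/\nu)$, the tail bound (5) in Appendix A gives
$$
t_0\le w_j^\star\le Q^{-1}\big(\alpha/(\nu K)\big)\le t_0+\sqrt{2\log K}. \tag{1}
$$
The Bonferroni box therefore has regret at most $\sqrt{2\log K}$. In the worst case, the minimax box does no better to first order.

**Proposition 1.** Fix $\alpha$ and $\kappa$. There are Gaussian scores for which the minimax box has regret $(1+o(1))\sqrt{2\log K}$, and is $(c,A,\kappa)$-minimax only if $c\le2\kappa A/K$. There are also Gaussian scores for which its mean standardized width is at least $(1-o(1))\sqrt{\log K}$, although some valid box has bounded mean width. In both examples, no other valid box has the same value of $\min_k b_k$.

*Proof.* Let $X_1,\dots,X_{m+1}$ be independent and let $X_{m+1}=\dots=X_K$. Then
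$$
M(b)=1-\Big(1-\max_{k>m}b_k\Big)\prod_{k\le m}(1-b_k).
$$
The minimax entries equal $1-(1-\alpha)^{1/(m+1)}\le2\alpha/(m+1)$, and raising any of them destroys validity. On the other hand, $b^\star_{m+1}(\gamma)=\gamma$.

For the first claim, take $m+1=\lceil K/\kappa\rceil$ and $j=K$, and use $Q^{-1}(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$. For the second, take $m=\lfloor\sqrt K\rfloor$. The competitor has $b_k=\alpha/(2m)$ for $k\le m$ and $b_k=\alpha/2$ otherwise. ∎

A much better box always exists.

**Theorem 2.**

(a) For every score distribution and every $A\ge1$, some valid box is $(c,A,1)$-minimax with
$$
c=(A-\lceil A\rceil+1)\,K^{-1/\lceil A\rceil}.
$$

(b) For Gaussian scores and every integer $G\ge1$, some valid box satisfies
$$
\Delta_1(b)\le\frac{\sqrt{2\log K}}{G}+Q^{-1}(\alpha/G)-Q^{-1}(\alpha).
$$
For fixed $\alpha$ and a suitable $G$, this is at most $\sqrt{\log\log K}-Q^{-1}(\alpha)+o(1)$.

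Appendix B contains the proof.

### 3.2 Finite-sample case

The proof of Theorem 2 uses the true distribution and searches over subsets of targets. Algorithm 1 avoids both. It runs in phases, each with an error budget $\alpha_g$ and a cap $\beta_g$. Within a phase, targets take turns lowering their thresholds until they reach the cap. A target pays only for samples that have not already been discarded, so targets that fail together advance cheaply.

**Algorithm 1** (Capped peeling).

*Require:* calibration scores $\{s_{i,k}\}_{i=1}^n$, and positive pairs $(\alpha_g,\beta_g)_{g=1}^G$ with $\sum_g\alpha_g\le\alpha$ and $\beta_g\le1$.

1. Set $q=\lfloor\alpha(n+1)\rfloor$, $q_g=\lfloor\alpha_g(n+1)\rfloor$, and $r_g=\lceil n\beta_g/2\rceil$. For every $k$, set $\zeta_k=\infty$ and $d_k=0$.
2. Define a *turn* of target $k$ as follows. Discard the remaining sample with the largest $k$th score. Set $\zeta_k$ to that score, and set $d_k=|\{i:s_{i,k}\ge\zeta_k\}|$, counting over all $n$ samples.
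3. For each phase $g=1,\dots,G$, sweep repeatedly through $k=1,\dots,K$, giving a turn to each target with $d_k<r_g$. End the phase as soon as it has used $q_g$ turns or every $d_k\ge r_g$.
4. Give turns cyclically to all targets until $q$ samples have been discarded in total.
5. Return the intervals with thresholds $\zeta_1,\dots,\zeta_K$.

Sorting each coordinate once gives a running time of $O(Kn\log n+KG)$.

**Lemma 3.** If the test and calibration score vectors are exchangeable and almost surely have no ties within a coordinate, then Algorithm 1 has joint coverage $1-q/(n+1)\ge1-\alpha$.

*Proof.* Run the algorithm on all $n+1$ vectors with the same numbers $q,q_g,r_g$. This run treats the vectors symmetrically and discards $q$ of them. It therefore discards the test vector with probability $q/(n+1)$.

Each $d_k$ counts only discarded vectors, so the two runs agree until the test vector is discarded. If that never happens, the test vector lies below every threshold. If it happens on a turn of target $k$, its $k$th score exceeds the threshold that the original run sets on that turn. Thresholds only decrease, so target $k$ is missed. ∎

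This is the joint guarantee used in the multi-metric, multi-task, and multi-round applications of Wen et al. Algorithm 1 can be substituted in each of them when the scores have no ties.

### 3.3 Nearly minimax at every rank

Let $\hat b_k=1-F_k(\zeta_k)$ be the miscoverages produced by Algorithm 1, and let $\hat w_k$ be the corresponding widths for Gaussian scores. Fix $\epsilon\in(0,1]$, and write $\gamma_g=\epsilon\alpha_g/5$. We use two choices of phases.

The *geometric choice* takes any integer $G\ge1$ and
$$
\alpha_g=\alpha/G,\qquad \beta_g=\gamma_gK^{-g/G}.
$$

The *Gaussian choice* takes $G=\lceil\sqrt{2\log K}\rceil$ and
$$
\alpha_g=\frac{\alpha}{2G}+\frac{\alpha}{2g(g+1)},\qquad e_g=\sqrt{2\log(\alpha/\gamma_g)},\qquad \beta_g=\max\Big\{\nu Q(t_0+g+e_g),\frac{\gamma_g}{K}\Big\}.
$$

**Theorem 4.** Let $\eta\in(0,1)$ and $\kappa=1+\epsilon$. Suppose the calibration score vectors are i.i.d. and
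$$
n\ge\frac{120\,KG}{\epsilon\alpha}\log\frac{3KG}{\eta}. \tag{2}
$$
Each of the following holds with probability at least $1-\eta$.

(a) For any score distribution, the geometric choice gives a $(K^{-1/G}/4,\;5G/\epsilon,\;\kappa)$-minimax box.

(b) For Gaussian scores, the Gaussian choice satisfies, for all $j$ and with $w^\star=w^\star_{\lceil j/\kappa\rceil}$,
$$
\hat w_{(j)}\le w^\star+3+\sqrt{2\log\Big(\frac{10}{\epsilon}\min\{G,(w^\star+2)^2\}\Big)}. \tag{3}
$$

See Appendix C for the proof. Taking $G=\lceil\log_2K\rceil$ in (a) gives $c\ge1/8$ with $A=O(\epsilon^{-1}\log K)$. For fixed $\epsilon$, part (b) gives regret at most $\sqrt{\log\log K}+3+o(1)$.

The second term in the minimum in (3) does not involve $K$. This yields a multiplicative guarantee.

**Corollary 5.** Suppose the scores are two-sided Gaussian and (3) holds for all $j$. For every norm invariant under permutations and sign changes, and every valid box with widths $w'$,
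$$
\|\hat w\|\le(1+\epsilon)\,\theta\,\|w'\|,\qquad \theta=1+\sup_{t\ge t_0}\frac{3+\sqrt{2\log(10(t+2)^2/\epsilon)}}{t}.
$$
The factor $\theta$ is finite and independent of $K$. For fixed $\epsilon$, it tends to one as $\alpha\to0$.

This covers the maximum width, the mean width, and every $\ell_p$ norm with one box. By Proposition 1, the minimax box has no such guarantee.

## 4 Lower bounds

Both lower bounds use groups of targets that become hard at different scales. The optimum for one rank spends its whole error rate on one group. A box that is good at every rank must pay for all the groups.

### 4.1 Arbitrary dependence

**Theorem 6.** Let $c\in(0,1]$, $A,\kappa\ge1$, and $\delta\in(0,1/2]$. Let $G\ge1$ be an integer with $(\delta+(1-\delta)G)\alpha\le A$. If
$$
K\ge4\Big(\frac{4\kappa}{\delta c}\Big)^G,
$$
then there is a score distribution under which every $(c,A,\kappa)$-minimax box has
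$$
M(b)\ge(1-\delta)^2G\alpha/A.
$$

The proof is in Appendix D. The theorem has two consequences.

First, fix a non-integer $A>1$. Take $G=\lceil A\rceil$ and choose $\delta$ with $(1-\delta)^2G>A$. Together with Theorem 2(a), this shows that the best $c$ attainable by valid boxes for all distributions is
$$
\Theta_{A,\kappa}\big(K^{-1/\lceil A\rceil}\big).
$$

Second, fix $c<1$, and take $\delta=1/2$ and $G=\lfloor6A\rfloor+1$. Whenever
$$
6A+1\le\frac{\log(K/4)}{\log(8\kappa/c)},
$$
every $(c,A,\kappa)$-minimax box in the example has $M(b)>3\alpha/2$. Theorem 2(a) attains $c$ with $A=\lceil\log K/\log(1/c)\rceil$, so the smallest sufficient $A$ is $\Theta_{c,\kappa}(\log K)$.

The second consequence also limits procedures with only marginal coverage. For i.i.d. data, they satisfy $\mathbb E\,M(\hat b)\le\alpha$. In this example they are therefore $(c,A,\kappa)$-minimax with probability at most $2/3$, at any sample size.

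### 4.2 Gaussian scores

**Theorem 7.** Fix $\alpha$, $\kappa\ge1$, and $\nu\in\{1,2\}$. There is a sequence of Gaussian score distributions, indexed by $K$, such that for every $\xi>0$,
$$
\sup\Big\{1-M(b):\ \Delta_\kappa(b)\le\sqrt{\log\log K}-Q^{-1}(\alpha/\nu)-\xi\Big\}\longrightarrow0 .
$$

The proof is in Appendix E. Beating the bound by any constant drives the joint coverage to zero. For i.i.d. data, a procedure with marginal coverage $1-\alpha$ must therefore exceed this regret with probability at least $1-\alpha-o(1)$.

Let $\Delta^\star_\kappa(K)$ be the smallest regret of a valid box, in the worst case over correlation matrices. Since $\Delta_\kappa\le\Delta_1$, Theorems 2 and 7 give
$$
\sqrt{\log\log K}-Q^{-1}(\alpha/\nu)-o(1)\ \le\ \Delta^\star_\kappa(K)\ \le\ \sqrt{\log\log K}-Q^{-1}(\alpha)+o(1). \tag{4}
$$
For one-sided scores, the two sides agree up to $o(1)$.

## 5 Conclusion

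The minimax criterion of Wen et al. can be extended from the most conservative interval to all intervals at once. For Gaussian scores, the price is $\sqrt{\log\log K}+O(1)$ in standardized width. For arbitrary continuous scores, a constant-factor guarantee costs a factor $\Theta(\log K)$ in error rate. Capped peeling attains both rates with a small slack in the ranks, and no procedure can improve either one.

### Limitations

The efficiency guarantees need i.i.d. data and a calibration set slightly larger than linear in $K$. The constants in Theorem 4 are not optimized, so the gain it certifies appears only for large $K$. Corollary 5 concerns standardized widths, and it does not cover arbitrary weightings of the targets. We have not determined the additive constant in (4) for two-sided scores. For integer $A$, our bounds place the best $c$ only between the orders $K^{-1/A}$ and $K^{-1/(A+1)}$. Coverage is marginal, and we report no experiments.

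## References

- R. Beran. Balanced simultaneous confidence sets. *JASA*, 83, 1988.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.
- K. Fan. Maximum properties and inequalities for the eigenvalues of completely continuous operators. *PNAS*, 37, 1951.
- Y. Fan and M. Sesia. Interpretable multivariate conformal prediction with fast transductive standardization. arXiv:2512.15383, 2025.
- D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.*, 22, 1951.
- A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.
- A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM J. Comput.*, 36, 2006.
- W. Li, N. Qiao, X. Guo, and W. Sun. COINS: Any-stage-valid and utility-oriented sequential conformal prediction. arXiv:2609.07112, 2026.
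- S. Rousseau and S. Messoudi. Scaling-score conformal prediction for multi-target regression. arXiv:2609.17091, 2026.
- K. Rufibach and G. Walther. The block criterion for multiscale inference about a density, with applications to other multiscale problems. *J. Comput. Graph. Statist.*, 19, 2010.
- M. Sampson and K.-S. Chan. Conformal multi-target hyperrectangles. arXiv:2406.04498, 2024.
- V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 41, 1974.
- S. Sun and R. Yu. Copula conformal prediction for multi-step time series forecasting. *ICLR*, 2024.
- A. Timans, C.-N. Straehle, K. Sakmann, C. A. Naesseth, and E. Nalisnick. Max-Rank: Efficient multiple testing for conformal prediction. *AISTATS*, 2025.
- J. W. Tukey. Non-parametric estimation II. *Ann. Math. Statist.*, 18, 1947.
- A. Wald. An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.*, 14, 1943.
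- J. Wen, R. Ahmad, and P. Schniter. Minimax multi-target conformal prediction with applications to imaging inverse problems. *TMLR*, 2025. arXiv:2511.13533.

## A Preliminaries

We first recall the standard results that the proofs use.

**Normal tails.** For $t,e\ge0$,
$$
Q(t+e)\le \exp(-e^2/2)\,Q(t). \tag{5}
$$
For $x\ge u>0$, integrating the normal density over $[x-u,x-u/2]$ gives
$$
Q(x-u)\ge\frac{u}{2\sqrt{2\pi}}\exp\Big(-\frac{x^2}{2}+\frac{ux}{2}-\frac{u^2}{8}\Big). \tag{6}
$$

**Gaussian isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). Let $f$ be 1-Lipschitz and let $Y$ be a standard Gaussian vector. If $\Pr\{f(Y)>t\}\le\alpha$, then for all $e\ge0$,
$$
\Pr\{f(Y)>t+e\}\le Q(Q^{-1}(\alpha)+e). \tag{7}
$$
This applies to $\max_{k\in T}\rho(X_k)$, because each $X_k$ is the inner product of a unit vector with a common standard Gaussian vector.

**Chernoff bounds.** If $B$ is binomial with mean $\mu$, then $\Pr\{B\le\mu/2\}\le\exp(-\mu/8)$. For $\mu'\ge\mu$, also $\Pr\{B\ge2\mu'\}\le\exp(-\mu'/3)$.

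**Ky Fan dominance** (Fan, 1951). Let $x,y$ be nonnegative vectors. Suppose that, for every $J$, the sum of the $J$ largest entries of $x$ is at most that of $y$. Then $\|x\|\le\|y\|$ for every norm invariant under permutations and sign changes.

Next we express ranks through counts. Define
$$
N_b(\beta)=|\{k:b_k<\beta\}|,\qquad N^\star(\beta,\gamma)=\min\Big\{K-|T|:\ \Pr\Big\{\bigcup_{k\in T}\{V_k<\beta\}\Big\}\le\gamma\Big\}.
$$
Then $b_{(j)}\ge\beta$ is equivalent to $N_b(\beta)<j$, and $b_j^\star(\gamma)\ge\beta$ is equivalent to $N^\star(\beta,\gamma)<j$.

**Lemma 8.** We have $N_b(\beta')\le\kappa N^\star(\beta,\gamma)$ if and only if $b_{(j)}\ge\beta'$ for every $j$ with $b^\star_{\lceil j/\kappa\rceil}(\gamma)\ge\beta$.

*Proof.* Since $N^\star$ is an integer, $N^\star<\lceil j/\kappa\rceil$ is equivalent to $\kappa N^\star<j$. The second condition thus says that every $j\in\{1,\dots,K\}$ exceeding $\kappa N^\star$ also exceeds $N_b(\beta')$. The first condition implies this. If the first condition fails, then $j=N_b(\beta')$ violates the second. ∎

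## B Proof of Theorem 2

**(a)** Let $G=\lceil A\rceil$, $\gamma=\alpha/A$, and $\beta_g=\gamma K^{-g/G}$. For $1\le g<G$, let $T_g$ be a set attaining $N^\star(\beta_g,\gamma)$. Let $b_k$ be the largest of $(A-G+1)\gamma/K$ and those $\beta_g$ for which $k\in T_g$. By the union bound,
$$
M(b)\le(G-1)\gamma+(A-G+1)\gamma=\alpha.
$$

Given $j$, choose $g\in\{1,\dots,G\}$ with $\beta_g\le b_j^\star(\gamma)\le K^{1/G}\beta_g$. If $g<G$, then $|T_g|\ge K-j+1$, so $b_{(j)}\ge\beta_g$. If $g=G$, then $b_{(j)}\ge(A-G+1)\beta_G$. Both cases give the claim.

**(b)** Let $h=\sqrt{2\log K}/G$, $t_g=t_0+gh$, and $e=Q^{-1}(\alpha/G)-Q^{-1}(\alpha)$. For $g=1,\dots,G$, let $T_g$ be a largest set with
$$
\Pr\Big\{\max_{k\in T_g}\rho(X_k)>t_g\Big\}\le\alpha.
$$
By (1), $T_G$ contains every target. Set $w_k=\min\{t_g+e:k\in T_g\}$. By (7), the targets in $T_g$ exceed $t_g+e$ with total probability at most $\alpha/G$. Hence the box is valid.

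Given $j$, choose $g\in\{1,\dots,G\}$ with $w_j^\star\le t_g\le w_j^\star+h$. Then $|T_g|\ge K-j+1$, so $w_{(j)}\le w_j^\star+h+e$.

Finally, take $G=\lceil\sqrt{\log K}\,\log\log K\rceil$. Then $h\to0$, and (5) gives
$$
Q^{-1}(\alpha/G)\le\sqrt{2\log(G/\alpha)}=\sqrt{\log\log K}+o(1).\qquad∎
$$

## C Proofs of Theorem 4 and Corollary 5

We establish two intermediate results. The first shows that a phase finishes almost as many targets as any set that could have been finished cheaply.

**Lemma 9.** Fix a phase $g$ and a set $T$ of $K-m$ targets. Let $u$ be the number of samples that are among the $r_g$ largest in at least one coordinate of $T$. If $q_g>u+K$, then the number $a$ of targets that end the phase with $d_k<r_g$ satisfies
$$
a\le m\Big(1+\frac{u}{q_g-u-K}\Big).
$$

*Proof.* Suppose $a\ge1$, so that the phase used all $q_g$ turns. Let $p$ be the number of complete sweeps. Every target had at most $p+1$ turns, and each of the $a$ unfinished targets had at least $p$.

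A turn of a target $k\in T$ either discards one of the $u$ samples, or makes $d_k>r_g$ and is that target's last turn in the phase. The targets in $T$ therefore took at most $u+|T|$ turns. Hence
$$
q_g\le u+|T|+m(p+1)=u+K+mp.
$$
In particular, $m$ and $p$ are positive, and $p\ge(q_g-u-K)/m$.

At least $a-m$ unfinished targets belong to $T$. All their turns discarded distinct samples among the $u$, so $(a-m)p\le u$. Combining the two bounds proves the lemma. ∎

**Lemma 10.** Under the assumptions of Theorem 4 and either choice of phases, with probability at least $1-\eta$,
$$
N_{\hat b}(\beta_g/4)\le(1+\epsilon)\,N^\star(\beta_g,\gamma_g)\qquad\text{for all }g.
$$

*Proof.* Both choices have $\gamma_g\ge\epsilon\alpha/(10G)$ and $\beta_g\ge\gamma_g/K$. By (2),
$$
n\beta_g\ge n\gamma_g/K\ge12\log(3KG/\eta),
$$
and in particular $n\gamma_g\ge K+1$.

Let $T_g$ attain $N^\star(\beta_g,\gamma_g)$, and write $V_{i,k}=1-F_k(S_{i,k})$. Consider these events, for all $k$ and $g$:

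1. More than $n\beta_g/2$ samples have $V_{i,k}<\beta_g$.
2. Fewer than $n\beta_g/2$ samples have $V_{i,k}<\beta_g/4$.
3. At most $2n\gamma_g$ samples have $V_{i,k}<\beta_g$ for some $k\in T_g$.

Their failure probabilities are at most $\exp(-n\beta_g/8)$, $\exp(-n\beta_g/12)$, and $\exp(-n\gamma_g/3)$, respectively. There are at most $3KG$ events, so all of them hold with probability at least $1-\eta$. Assume that they do.

By event 1, the $r_g$ largest samples in coordinate $k$ have $V_{i,k}<\beta_g$. By event 3, Lemma 9 with $T=T_g$ then has $u\le2n\gamma_g$. Since $q_g\ge5n\gamma_g/\epsilon-1$,
$$
q_g-u-K\ge(5/\epsilon-3)\,n\gamma_g\ge2n\gamma_g/\epsilon .
$$
Thus at most $(1+\epsilon)N^\star(\beta_g,\gamma_g)$ targets end phase $g$ with $d_k<r_g$. Later turns only increase $d_k$.

Any other target finally has at least $r_g$ samples with $V_{i,k}\le\hat b_k$. Event 2 then forces $\hat b_k\ge\beta_g/4$. ∎

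*Proof of Theorem 4.* Work on the event of Lemma 10. Fix $j$ and let $j'=\lceil j/\kappa\rceil$. By Lemma 8,
$$
b^\star_{j'}(\gamma_g)\ge\beta_g\quad\Longrightarrow\quad\hat b_{(j)}\ge\beta_g/4. \tag{8}
$$

(a) Every $\gamma_g$ equals $\gamma=\alpha/(5G/\epsilon)$. Choose $g$ with $\beta_g\le b^\star_{j'}(\gamma)\le K^{1/G}\beta_g$ and apply (8).

(b) Let $w^\star=w^\star_{j'}$ and $g=\max\{1,\lceil w^\star-t_0\rceil\}$. By (1), $g\le G$ and $w^\star\le t_0+g\le w^\star+1$.

We check the premise of (8). If $\beta_g=\gamma_g/K$, it follows from the union bound. Otherwise, take a set $T$ of $K-j'+1$ targets with $\Pr\{\max_T\rho(X_k)>w^\star\}\le\alpha$. By (7) and (5),
$$
\Pr\Big\{\max_{k\in T}\rho(X_k)>t_0+g+e_g\Big\}\le\alpha\exp(-e_g^2/2)=\gamma_g,
$$
which is again the premise.

By (5) and $\exp(-2)<1/4$, we have $\beta_g/4\ge\nu Q(t_0+g+e_g+2)$. Hence (8) gives $\hat w_{(j)}\le w^\star+3+e_g$. Finally,
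$$
\frac{\alpha}{\gamma_g}\le\frac{10}{\epsilon}\min\{G,g(g+1)\},
$$
and $g\le w^\star+1$. This proves (3). ∎

*Proof of Corollary 5.* Since $t_0\le w_j^\star\le w'_{(j)}$, inequality (3) gives $\hat w_{(j)}\le\theta\,w'_{(\lceil j/\kappa\rceil)}$. The function $f(x)=w'_{(\lceil x\rceil)}$ is nonnegative and nonincreasing on $(0,K]$. For every $J\le K$,
$$
\sum_{j\le J}\hat w_{(j)}\le\theta\sum_{j\le J}f(j/\kappa)\le\theta\int_0^Jf(x/\kappa)\,dx\le\theta\kappa\sum_{j\le J}w'_{(j)}.
$$
Ky Fan dominance completes the proof. ∎

## D Proof of Theorem 6

**Construction.** Let $\gamma=\alpha/A$, and let $\beta_g=\delta\gamma(c/2)^{g-1}$ for $1\le g\le G+1$. Put $R=\lceil\kappa/\delta\rceil+1$, so that $1/\delta\le R\le2\kappa/\delta$.

Form $G$ groups of targets, with sizes $K_g=\lceil(2/c)^G/\delta\rceil R^{G-g}$. Their total size is at most
$$
4(2/c)^GR^{G-1}/\delta\le4\big(4\kappa/(\delta c)\big)^G\le K.
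$$
Add the remaining targets to group 1. The sizes then satisfy
$$
\kappa\sum_{h>g}K_h\le\delta K_g,\qquad \gamma/K_g\le\beta_{g+1}. \tag{9}
$$

Take $[0,1)$ with Lebesgue measure as the probability space. Choose disjoint intervals $I_0=[0,\beta_1)$ and $I_1,\dots,I_G$, each of the latter having length $(1-\delta)\gamma$. They fit by the assumption on $G$. Regard $I_g$ as a circle, and give the targets of group $g$ equally spaced starting points on it.

For a target $k$ in group $g$, traverse $[0,1)$ in the following order: first $[0,\beta_{g+1})$, then $I_g$ from the target's starting point, and then the rest from left to right. Let $V_k(\omega)$ be the length traversed before reaching $\omega$. Each $V_k$ is uniform, and we set $S_k=-V_k$.

**The competitors.** Fix $g$. For a target in a group $h<g$, we have $\beta_g\le\beta_{h+1}$, so $\{V_k<\beta_g\}\subseteq I_0$. For a target in group $g$, this event lies in $I_0\cup I_g$, because $\beta_g\le(1-\delta)\gamma$. That union has measure $\gamma$. Therefore
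$$
N^\star(\beta_g,\gamma)\le\sum_{h>g}K_h.
$$

**The cost of matching them.** Let $b$ be $(c,A,\kappa)$-minimax. By Lemma 8 and (9), $N_b(c\beta_g)\le\delta K_g$. So at least $(1-\delta)K_g$ targets of group $g$ have $b_k\ge c\beta_g=2\beta_{g+1}$.

Each such target is missed on an arc of $I_g$ of length at least $\beta_{g+1}$, beginning at its starting point. By (9), this length is at least the spacing $(1-\delta)\gamma/K_g$. These arcs therefore cover measure at least $(1-\delta)^2\gamma$ in $I_g$. Summing over the disjoint intervals $I_1,\dots,I_G$ proves the theorem. ∎

## E Proof of Theorem 7

Write $L=\log K$ and $\ell=\log L$, and take $K$ sufficiently large throughout. Since $\xi$ is arbitrary, it suffices to treat boxes with regret at most
$$
\Delta=\sqrt\ell-t_0-3\xi.
$$

**Construction.** Let $G=\lfloor\sqrt L/\ell^2\rfloor$ and $R=\lceil2\kappa\rceil+1$. Form groups of sizes $K_g=\lceil\sqrt K\rceil R^{G-g}$ for $2\le g\le G$, and put all other targets in group 1. Since $R^G=K^{o(1)}$, we have $K_1\ge RK_2$. Hence
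$$
\kappa\sum_{h>g}K_h\le K_g/2\qquad\text{for every }g. \tag{10}
$$

Define
$$
x_g=\sqrt{2\log K_g}\ge\sqrt L,\qquad \sigma_g=\frac{g\ell}{x_g}\le\frac1\ell,\qquad a_g=\sqrt{1-\sigma_g^2}\ge1-\ell^{-2}.
$$
For $k$ in group $g$, set
$$
X_k=a_gU_g+\sigma_gY_k,\qquad S_k=\rho(X_k),
$$
where all $U_g$ and $Y_k$ are independent standard normals. This distribution does not depend on $\xi$. The largest score in group $g$ is close to $g\ell+\rho(U_g)$, as we now make precise.

**The competitors.** Let $t_g=g\ell+t_0+\xi$. The event that $|Y_k|\le x_h+1$ for all groups $h$ and all their members $k$ fails with probability at most
$$
\sum_h2K_h\exp\big(-(x_h+1)^2/2\big)\le2G\exp(-\sqrt L)=o(1).
$$
On that event, every $k$ in group $h$ satisfies
$$
\rho(X_k)\le a_h\rho(U_h)+h\ell+1/\ell.
$$
All scores in groups $1,\dots,g$ are then at most $t_g$, provided that $\rho(U_g)\le t_0+\xi/2$ and $\rho(U_h)\le\ell$ for $h<g$. Uniformly in $g$, the total failure probability is at most
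$$
\nu Q(t_0+\xi/2)+2G\exp(-\ell^2/2)+o(1)<\alpha.
$$
Thus $N^\star(\nu Q(t_g),\alpha)\le\sum_{h>g}K_h$.

**The cost of matching them.** Suppose $\Delta_\kappa(b)\le\Delta$. By Lemma 8 and (10), each group $g$ contains a set $H_g$ of at least $K_g/2$ targets with $w_k\le t_g+\Delta$.

Taking $x=x_g$ and $u=1$ in (6) gives
$$
K_gQ(x_g-1)\ge\tfrac16\exp(\sqrt L/2).
$$
So, except with probability at most
$$
2G\exp\Big(-\tfrac1{12}\exp(\sqrt L/2)\Big)=o(1),
$$
every $H_g$ contains a target with $Y_k\ge x_g-1$ and a target with $Y_k\le-(x_g-1)$. On this event, for either choice of $\rho$,
$$
\max_{k\in H_g}\rho(X_k)\ge a_g\rho(U_g)+g\ell-1/\ell .
$$
Joint coverage then requires, for every $g$,
$$
U_g\le\rho(U_g)\le\frac{\sqrt\ell-2\xi+1/\ell}{1-\ell^{-2}}\le\sqrt\ell-\xi .
$$
The $U_g$ are independent, so
$$
1-M(b)\le\exp\big(-G\,Q(\sqrt\ell-\xi)\big)+o(1).
$$

Finally, $G\ge\exp(\ell/2)/(2\ell^2)$. Taking $x=\sqrt\ell$ and $u=\xi$ in (6) gives
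$$
G\,Q(\sqrt\ell-\xi)\ge\frac{\xi}{4\sqrt{2\pi}\,\ell^2}\exp\Big(\frac{\xi\sqrt\ell}{2}-\frac{\xi^2}{8}\Big)\longrightarrow\infty.
$$
None of these bounds depends on $b$, which proves the theorem. ∎
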